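# Hidden noise in scalar systems driven by a fractional Brownian motion and its underlying Brownian motion, and related feedback control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar equation $dX=b\,ds+\sigma\circ dW^H+\gamma\,dW$, where $W^H$, $H>1/2$, is the fractional Brownian motion built from $W$, and ask how much of $W$ can be read off the path of $X$. The coefficients are smooth and deterministic, the solution does not explode, $\gamma$ and $\sigma$ have no common zero, and $\gamma\ne0$ at the initial point. If $\sigma$ never vanishes, we find the conditional law of $W$ exactly. The path of $X$ up to time $t$ determines that of $W$, unless $\gamma$ has already vanished along it and $\gamma\sigma<0$ at time $t$. In that case exactly one standard Gaussian variable is missing. If $\sigma$ may vanish, then at times when $\gamma\neq0$ the missing information is finite dimensional, and its dimension is at least a winding number of $(\sigma,\gamma)$. For a scalar linear quadratic problem with control in the drift, we deduce a necessary and sufficient condition for state feedback with unlimited memory to approach the optimal cost.

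## 1. Introduction

In this paper we determine how much of the noise can be recovered from the solution of the scalar equation
$$
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\circ dW^H_s+\gamma(s,X_s)\,dW_s,\qquad X_0=x. \tag{1.1}
$$
The fractional Brownian motion $W^H$, $H\in(1/2,1)$, is built from the Brownian motion $W$ by the Molchan–Golosov formula. Thus there is one source of randomness and one observed signal.

Han, Hu and Li [5] developed dynamic programming for controlled versions of (1.1). In the linear quadratic (LQ) case their optimal gain comes from a backward stochastic Riccati equation. Unlike the Markov controls of Hu and Zhou [7], it depends on the past of $W$. A controller, however, usually observes only the state. The introduction of [5] remarks, without proof, that $W$ can be expressed through the past of the state. We show that this can fail, and we describe what is lost.

The closest result we know is the transfer principle of Dufitinema, Shokrollahi, Sottinen and Viitasaari [3]: for nonzero constants $\gamma$ and $\sigma$, the process $\gamma W+\sigma W^H$ generates the filtration of $W$. Their proof inverts a Volterra equation of the second kind. Mixtures with independent components are treated in [1]. That a Gaussian Volterra transform can lose information goes back to Lévy [9] and Hida [6]; see also Jeulin and Yor [8]. For (1.1) the state is not Gaussian, and the Volterra equation degenerates on the random zero set of $\gamma(s,X_s)$.

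Write $\gamma_s=\gamma(s,X_s)$, $\sigma_s=\sigma(s,X_s)$ and $\mathcal F^X_t=\sigma(X_s,\,s\le t)$. Assume that the coefficients are smooth and deterministic, that $X$ does not explode, that $\gamma$ and $\sigma$ have no common zero, and that $\gamma_0\ne0$. When $\sigma$ never vanishes, put
$$
E_t=\{\gamma_t\sigma_t<0,\ \text{and }\gamma_s=0\text{ for some }s<t\}.
$$
Our main result, Theorem 4.3, is the identity
$$
W_s=\mathbb E[W_s\mid\mathcal F^X_t]+\mathbf 1_{E_t}\,\xi_t\int_0^s\mathbf e_r\,dr,\qquad 0\le s\le t. \tag{1.2}
$$
On $E_t$, the variable $\xi_t$ is standard normal given $\mathcal F_t^X$. The function $\mathbf e$ is an $\mathcal F^X_t$-measurable unit vector of $L^2(0,t)$, supported after the last zero of $\gamma_\cdot$. So each excursion of $\gamma_s\sigma_s$ below zero hides one Gaussian variable, which is revealed when the excursion ends.

When $\sigma$ may vanish, hidden variables can accumulate. Theorem 4.4 shows that on $\{\gamma_t\ne0\}$ their number is finite and at least a winding number of $(\sigma_s,\gamma_s)$.

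As an application, we take the LQ system
$$
dX_s=(AX_s+Bu_s)\,ds+C_sX_s\,dW_s+FX_s\circ dW^H_s, \tag{1.3}
$$
with $BF\ne0$ and a smooth deterministic $C$ satisfying $C_0\neq0$. Under the assumptions of Section 5, state feedback is strictly worse than control adapted to $W$ if and only if $C_r=0$ and $C_sF<0$ for some $r<s$.

The reason for the sign condition is simple. With frozen coefficients, the transfer function from $W$ to $X$ is $\gamma+c_H\sigma z^{1/2-H}$, where $c_H>0$. It has a zero in the right half-plane exactly when $\gamma\sigma<0$, and this zero comes in from infinity as $\gamma$ leaves $0$.

Several ideas in the proofs are classical. Non-uniqueness for degenerate Volterra equations goes back to Evans [4]. Our dimension count is modelled on the equality of index and spectral flow [13]. We also use the Doss–Sussmann transformation [2, 15] and conditionally Gaussian filtering [11, Chapter 13].

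Section 2 fixes notation and assumptions. Section 3 studies the degenerate Volterra equation, and Section 4 the conditional law of the noise. Section 5 treats the LQ problem.

## 2. Preliminaries

Let $W$ be a real Brownian motion with completed natural filtration $(\mathcal F_t)$. All other $\sigma$-fields are completed too. We write $W(h)=\int h\,dW$ and $w_{s,r}=w_r-w_s$, and $[\,\cdot\,]_\rho$ denotes the $\rho$-Hölder seminorm. Put $\alpha=H-\frac12$ and fix $\beta<\frac12$ such that
$$
2\beta+\alpha>1,\qquad 3\beta-\alpha>1 .
$$
In particular $\beta>\alpha$.

With the normalizing constant $\kappa_H>0$ of [5],
$$
W^H_s=\int_0^sZ_H(s,r)\,dW_r,\qquad Z_H(s,r)=\alpha\kappa_H\,r^{-\alpha}\int_r^su^\alpha(u-r)^{\alpha-1}du .
$$
For $f$ vanishing on a left half-line, let $I^\alpha f(s)=\Gamma(\alpha)^{-1}\int_{-\infty}^s(s-r)^{\alpha-1}f_r\,dr$. Put $c_H=\kappa_H\Gamma(1+\alpha)$ and
$$
\mathbf\Gamma v(s)=c_H\,s^\alpha I^\alpha(r^{-\alpha}v)(s).
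$$
Then $\int f\,dW^H=W(\mathbf\Gamma^*f)$ for deterministic $f$. The covariance of $W^H$ gives
$$
\|\mathbf 1_{[s,s']}\mathbf\Gamma\|_{L^2\to L^2}\le C(s'-s)^\alpha. \tag{2.1}
$$

The map $W\mapsto W^H$ is defined path by path. For $w\in C^\beta$ with $w_0=0$, use integration by parts to define
$$
\Phi=\int_0^\cdot r^{-\alpha}dw_r,\qquad w^H=c_H\int_0^\cdot r^\alpha\,d(I^\alpha\Phi)_r. \tag{2.2}
$$
Then
$$
[w^H]_{\beta+\alpha;[0,s]}\le C\,[w]_{\beta;[0,s]}. \tag{2.3}
$$
Indeed, by scaling it suffices to estimate $w^H$ on $[\frac12,1]$, where the Hardy–Littlewood theorem [14, §3] applies.

Let $D^\alpha$ be the Fourier multiplier $(i\zeta)^\alpha$, and let $\mathbb H^\alpha$ be the $L^2$-Sobolev space on $\mathbb R$. The operators $I^\alpha$ and $D^\alpha$ are causal, and they are inverse to each other on functions vanishing on a left half-line. Since $\alpha<\frac12$, the operator $I^\alpha$ maps compactly supported $L^2$ functions into $\mathbb H^\alpha$. For the same reason, multiplication by the indicator of an interval preserves $\mathbb H^\alpha$ [10, Chapter 1, §11].

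In (1.1) the $dW$ integral is an Itô integral and the $\circ\,dW^H$ integral is a Young integral. We assume the following.

**(H2.1)** The functions $b,\sigma,\gamma:[0,T]\times\mathbb R\to\mathbb R$ are deterministic and $C^\infty$, and the solution does not explode on $[0,T]$.

**(H2.2)** We have $\gamma^2+\sigma^2>0$ everywhere, and $\gamma(0,x)\ne0$ at the initial point $x$.

The event $\{\sup_{s\le t}|X_s|<R\}$ belongs to $\mathcal F^X_t$. On it, nothing changes if we compose the coefficients with a smooth truncation of the space variable. We therefore assume in the proofs that the coefficients and all their derivatives are bounded.

We use the Doss–Sussmann transformation twice, together with the Itô formula for mixed processes [12, §2.7]. First let $\Psi(s,y,\cdot)$ be the flow of $\sigma(s,\cdot)$ at time $y$. Since $\Psi_y=\Psi_x\sigma$, the process $\bar X_s=\Psi(s,-W_s^H,X_s)$ solves
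$$
d\bar X_s=\big(\Psi_s+\Psi_xb+\tfrac12\Psi_{xx}\gamma^2\big)ds+\Psi_x\gamma\,dW_s,\qquad X_s=\Psi(s,W^H_s,\bar X_s). \tag{2.4}
$$
Until $|W^H|$ reaches a given level, this is an Itô equation with bounded adapted Lipschitz coefficients.

Next let $\tilde\Psi$ be the flow of $\gamma(s,\cdot)$ and write $X_s=\tilde\Psi(s,W_s,\tilde X_s)$. Then $d\tilde X$ has only $ds$ and $dW^H$ terms. Taylor's formula and Young's estimate show that almost surely, uniformly in $s,r\in[0,T]$,
$$
X_{s,r}=\big(b-\tfrac12\gamma\gamma_x\big)(s,X_s)(r-s)+\gamma_sW_{s,r}+\tfrac12(\gamma\gamma_x)(s,X_s)W_{s,r}^2+\sigma_sW^H_{s,r}+O(|r-s|^{2\beta+\alpha}). \tag{2.5}
$$

## 3. A Volterra equation of the third kind

This section is deterministic. Call a pair $(\gamma,\sigma)$ of $\beta$-Hölder functions on $[0,t]$ *regular* if they have no common zero and $\gamma_0\ne0$. Nothing else is assumed about the zero set of $\gamma$. For $s\le t$ let
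$$
\mathcal N_s=\{v\in L^2(0,s):\ \gamma v+\sigma\,\mathbf\Gamma v=0\text{ on }(0,s)\}.
$$
On a closed interval where $\gamma\ne0$ the equation is of the second kind, and by (2.1) solutions extend uniquely across it. In particular they vanish up to the first zero of $\gamma$. Where $\sigma\ne0$, the equation reads
$$
af+I^\alpha f=0,\qquad a=\frac{\gamma}{c_H\sigma},\quad f_r=r^{-\alpha}v_r .
$$

Let $\theta$ be a continuous argument of $\sigma-i\gamma$, and put
$$
\nu_t=\#\Big\{j\in\mathbb Z:\ \min_{s\le t}\theta_s\le j\pi<\theta_t\Big\}.
$$
Call $g<t$ an *entrance time* if $\gamma_g=0$ and $\gamma\sigma<0$ on some interval $(g,g+\varepsilon)$. Let $\mu_t\le\infty$ be the number of entrance times. If $\sigma$ has no zero, then $\nu_t\in\{0,1\}$, and $\nu_t=1$ exactly when $\gamma_t\sigma_t<0$ and $\gamma$ has a zero.

Our basic estimate needs no sign condition on $a$.

**Lemma 3.1.** *There is $\varepsilon_0=\varepsilon_0(\alpha,\beta)>0$ with the following property. If $a:\mathbb R\to\mathbb R$ is bounded and $\|a\|_\infty^{\beta-\alpha}[a]_\beta^\alpha\le\varepsilon_0$, then for each $\phi\in L^2(\mathbb R)$ the equation*
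$$
f+D^\alpha(af)=\phi \tag{3.1}
$$
*has exactly one solution $f\in L^2(\mathbb R)$.*

*Proof.* Let $\mathcal H$ be the multiplier $i\,\mathrm{sgn}\,\zeta$. Put $\vartheta=\pi\alpha/2$ and $V=\sin\vartheta+\cos\vartheta\,\mathcal H$. The operator $V$ is unitary, and $\langle Vf,f\rangle=\sin\vartheta\,\|f\|^2$. The operator $\Lambda=VD^\alpha$ has symbol $i\,\mathrm{sgn}(\zeta)|\zeta|^\alpha$, so its kernel is a multiple of $\mathrm{sgn}(y)|y|^{-1-\alpha}$. Equation (3.1) is equivalent to
$$
Vf+\Lambda(af)=V\phi .
$$

Let $\Lambda_\delta$ be convolution with the restriction $k_\delta$ of this kernel to $|y|>\delta$. Its symbol is bounded by $C|\zeta|^\alpha$ and converges pointwise as $\delta\to0$. Hence $\Lambda_\delta h\to\Lambda h$ in $L^2$ for $h\in\mathbb H^\alpha$. Since $k_\delta$ is odd,
$$
\begin{aligned}
|\langle\Lambda_\delta(af),f\rangle|&=\frac12\Big|\iint k_\delta(s-r)(a_r-a_s)f_rf_s\,dr\,ds\Big|\\
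&\le C\|f\|^2\int_{\mathbb R}\frac{\min(\|a\|_\infty,[a]_\beta|y|^\beta)}{|y|^{1+\alpha}}\,dy\le C\varepsilon_0^{1/\beta}\|f\|^2 .
\end{aligned}
$$
For small $\varepsilon_0$ we get
$$
\langle Vf+\Lambda_\delta(af),f\rangle\ge\tfrac12\sin\vartheta\,\|f\|^2. \tag{3.2}
$$

By the Lax–Milgram theorem, the truncated equations have solutions bounded uniformly in $\delta$. Any weak limit solves (3.1). If $f$ solves (3.1) with $\phi=0$, then $af\in\mathbb H^\alpha$, and letting $\delta\to0$ in (3.2) gives $f=0$. ∎

**Lemma 3.2.** *Let $c\in\mathbb R$ and $h\in L^2(\mathbb R)$. Suppose that $\phi=h+cD^\alpha h$ is supported in $[s,\infty)$, and let $\tilde\phi$ be its Laplace transform. If $c\ge0$, then $h=0$ on $(-\infty,s)$. If $c<0$, then*
$$
h_r=\kappa\,\tilde\phi(\lambda)\exp(\lambda r)\quad\text{for }r<s,
$$
*where $\lambda=|c|^{-1/\alpha}$ and $\kappa=\kappa(c)\ne0$.*

*Proof.* We may take $s=0$ and $c\ne0$. By the Paley–Wiener theorem, $(1+z)^{-\alpha}\tilde\phi(z)$ lies in the Hardy space of the right half-plane. On the imaginary axis, the transform of $h$ is $\tilde\phi(z)/(1+cz^\alpha)$.

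For $c>0$ this function lies in the Hardy space. For $c<0$ it does so after we remove its only possible pole, a simple one at $\lambda$. Finally, $(z-\lambda)^{-1}$ is the transform of $-\exp(\lambda r)\mathbf 1_{r<0}$. ∎

Let $(\gamma,\sigma)$ be regular. On any sufficiently small closed interval containing a zero of $\gamma$, the function $\sigma$ has no zero. Moreover $a$, extended to $\mathbb R$ by its end values, satisfies the hypothesis of Lemma 3.1. We call such an interval *critical* and always use this extension of $a$.

**Proposition 3.3.** *Let $(\gamma,\sigma)$ be regular.*

*(i) The support of a nonzero $v\in\mathcal N_t$ starts at an entrance time $g$. If two such supports start at the same $g$, some nontrivial linear combination of the two functions vanishes near $g$.*

*(ii) We have $\nu_t\le\dim\mathcal N_t\le\mu_t$.*

*Proof.* (i) Unique extension forces $\gamma_g=0$. Let $[g,s]$ be critical, and put $c=a_s$ and $f=r^{-\alpha}v\mathbf 1_{[g,s]}$. Then $af=-\mathbf 1_{[g,s]}I^\alpha f\in\mathbb H^\alpha$. Hence $\phi=f+D^\alpha(af)$ belongs to $L^2$, and by causality it is supported in $[s,\infty)$.

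Let $h\in L^2$ solve $h+cD^\alpha h=\phi$. If $c\ge0$, or if $c<0$ and $\tilde\phi(\lambda)=0$, then Lemma 3.2 shows that $h$ is supported in $[s,\infty)$. In that case $ah=ch$, so $h=f$ by Lemma 3.1, and therefore $f=0$.

Thus $a_s<0$ for all $s>g$ close to $g$. Moreover, the single number $\tilde\phi(\lambda)$, which is linear in $v$, determines $v$ on $[g,s]$. This proves (i).

(ii) The upper bound follows from (i). For the lower bound put $k_s=\lceil\theta_s/\pi\rceil$, so that $\nu_t=k_t-\min_{s\le t}k_s$. Starting from a time at which $k$ is minimal, cut the rest of $[0,t]$ into finitely many closed intervals $[s,s']$, each either critical or free of zeros of $\gamma$. It suffices to prove
$$
\dim\mathcal N_{s'}\ge\dim\mathcal N_s+k_{s'}-k_s. \tag{3.3}
$$
This is clear if $\gamma$ has no zero in $[s,s']$. On a critical interval,
$$
k_{s'}-k_s=\mathbf 1_{a_{s'}<0}-\mathbf 1_{a_s<0}.
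$$

Take $v\in\mathcal N_s$ and let $f^0=r^{-\alpha}v$, extended by zero. Take $y\in\mathbb R$ if $a_{s'}<0$, and $y=0$ otherwise. Let $f$ solve (3.1) with
$$
\phi=-D^\alpha\big(\mathbf 1_{[s,s']}I^\alpha f^0\big)+y\,\mathbf 1_{[s',s'+1]}\in L^2 .
$$
By causality, $f+a_sD^\alpha f$ is supported in $[s,\infty)$. By Lemma 3.2, $f$ vanishes on $(-\infty,s)$ if $a_s\ge0$. If $a_s<0$, it does so under one linear condition on $(v,y)$.

Whenever $f$ vanishes there, applying $I^\alpha$ gives $af+I^\alpha(f^0+f)=0$ on $[s,s']$. The restriction of $r^\alpha(f^0+f)$ to $[0,s']$ then lies in $\mathcal N_{s'}$.

This map from pairs $(v,y)$ to $\mathcal N_{s'}$ is injective. Indeed, if the image is zero, then $v=0$, the function $f$ is supported in $[s',\infty)$, and $f+a_{s'}D^\alpha f=y\mathbf 1_{[s',s'+1]}$. Lemma 3.2 then gives $y=0$. This proves (3.3). ∎

The difference of two Brownian paths need not have a derivative in $L^2$. The next lemma supplies the regularity we need.

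**Lemma 3.4.** *Let $(\gamma,\sigma)$ be regular, and let $\eta\in(\alpha,2)$ with $\eta\ne1+\alpha$. Suppose that $\Phi\in C[0,t]$, $\Phi_0=0$, and*
$$
|\gamma_s\Phi_{s,r}+c_H\sigma_s(I^\alpha\Phi)_{s,r}|\le M|r-s|^\eta,\qquad s,r\in[0,t]. \tag{3.4}
$$
*Then $\|\Phi\|_{C^{\eta-\alpha}[0,t']}\le C(M+\|\Phi\|_\infty)$ for each $t'<t$. The constant depends on the pair only through upper and lower bounds for $\gamma^2+\sigma^2$.*

*Proof.* Extend $\Phi$ by zero. Then (3.4) holds for $s\in[0,t']$ and all $r\in\mathbb R$, with $M$ replaced by $M'=C(M+\|\Phi\|_\infty)$.

Let $\psi$ be a Schwartz function with $\hat\psi$ supported in $\frac12\le|\zeta|\le2$. For $\delta\le1$ write $\psi_\delta=\delta^{-1}\psi(\cdot/\delta)$. For fixed $s$ we have
$$
\psi_\delta*\Phi=\varphi_\delta*(\gamma_s\Phi+c_H\sigma_sI^\alpha\Phi),\qquad 
\hat\varphi(\zeta)=\frac{\hat\psi(\zeta)}{\gamma_s+c_H\sigma_s\delta^\alpha(i\zeta)^{-\alpha}} .
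$$
The argument of $(i\zeta)^{-\alpha}$ is $\mp\pi\alpha/2$. So on the support of $\hat\psi$ the denominator has modulus at least $c(|\gamma_s|+|\sigma_s|\delta^\alpha)\ge c'\delta^\alpha$, while its derivatives are $O(|\sigma_s|\delta^\alpha)$.

It follows that $\delta^\alpha\varphi$ stays in a bounded set of Schwartz functions with integral zero. Therefore
$$
|\psi_\delta*\Phi(s)|\le CM'\delta^{\eta-\alpha},\qquad s\in[0,t'].
$$
The same bound holds with $\psi'$ or $\psi''$ in place of $\psi$. Summing the Littlewood–Paley decomposition of $\Phi$ proves the claim. ∎

**Corollary 3.5.** *Let $(\gamma,\sigma)$ be regular.*

*(i) Let $\Phi\in C^\rho[0,t]$, with $\rho>1-\beta$, vanish near $0$ and satisfy $\gamma\,d\Phi+c_H\sigma\,d(I^\alpha\Phi)=0$ in the Young sense. Then for each $t'<t$ we have $\Phi'\in C^{\beta-\alpha}[0,t']$ and $r^\alpha\Phi'\in\mathcal N_{t'}$.*

*(ii) Elements of $\mathcal N_t$ are continuous on $[0,t)$.*

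*(iii) Suppose that $\gamma_t\ne0$ and $(\gamma^n,\sigma^n)\to(\gamma,\sigma)$ in $C^\beta$. Every sequence of unit vectors $v^n$ in the corresponding spaces $\mathcal N^n_t$ has a subsequence converging in $L^2$ to an element of $\mathcal N_t$. In particular $\dim\mathcal N_t<\infty$.*

*Proof.* (i) Young's estimate gives (3.4) with $\eta=\beta+\min(\rho,1)$. Each use of Lemma 3.4 therefore gains $\beta-\alpha$ in regularity on a slightly shorter interval. If $\eta=1+\alpha$, we first lower it a little. After finitely many steps $\Phi\in C^{1+\beta-\alpha}[0,t']$, with norm at most $C\|\Phi\|_{C^\rho}$.

(ii) For $\Phi=\int_0^\cdot r^{-\alpha}v\,dr$, the Cauchy–Schwarz inequality gives (3.4) with $\eta=\beta+\frac12$ and $M=C\|v\|$. Since $\beta+\frac12-\alpha>1-\beta$, part (i) applies.

(iii) Choose $t'<t$ with $\gamma\ne0$ on $[t',t]$. The preceding bounds are uniform for large $n$, which gives compactness on $[0,t']$. On $[t',t]$ we have $v^n=-(\sigma^n/\gamma^n)\mathbf\Gamma v^n$, and $I^\alpha$ is compact on $L^2(0,t)$. ∎

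**Proposition 3.6.** *Let $(\gamma,\sigma)$ be regular and suppose that $\sigma$ has no zero. Then $\dim\mathcal N_t=\nu_t$. If $\nu_t=1$, then $\mathcal N_t$ is spanned by a unit vector $\mathbf e$ that vanishes up to the last zero of $\gamma$ and is positive afterwards.*

*Moreover, let $v$ be a function on $[0,t)$ with bounded primitive whose restriction to each $[0,t']$, $t'<t$, lies in $\mathcal N_{t'}$. Then $v\in\mathcal N_t$.*

*Proof.* Let $g$ be an entrance time, and suppose that $p=-a$ is positive on $(g,t']$. We first construct a positive solution on $(g,t']$.

The Neumann series gives $f_\varepsilon\ge0$ on $[g,t']$ and $c_\varepsilon>0$ such that
$$
(p+\varepsilon)f_\varepsilon=I^\alpha f_\varepsilon+c_\varepsilon,\qquad\int f_\varepsilon=1 .
$$
The numbers $c_\varepsilon$ are bounded. Along a sequence $\varepsilon\to0$ we obtain a probability measure $m$ and a number $c\ge0$ with $p\,m=(I^\alpha m+c)\,ds$. Thus $m$ has a density $f$ on $(g,t']$, and $\Phi_s=m([g,s])$ satisfies
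$$
C(s-g)^\beta\,\Phi_s'\ge (s-g)^{\alpha-1}\Phi_s+c .
$$
Hence $\Phi_s\le C\exp(-c'(s-g)^{\alpha-\beta})$ for some $c'>0$. This forces $m(\{g\})=0$ and $c=0$, so $pf=I^\alpha f$. By uniqueness for equations of the second kind, $\Phi>0$ on $(g,t']$, and therefore $f>0$ there.

Since $\Phi$ is monotone,
$$
|a_s\Phi_{s,r}+(I^\alpha\Phi)_{s,r}|=\Big|\int_s^r(a_s-a)\,d\Phi\Big|\le C|r-s|^\beta|\Phi_{s,r}| .
$$
Iterating Lemma 3.4, starting from $\eta=\beta$, shows that $f$ is bounded near $g$. So $r^\alpha f\in\mathcal N_{t'}$. By Proposition 3.3(i), it spans the elements of $\mathcal N_{t'}$ that vanish on $[0,g]$.

Suppose next that the excursion ends at a zero $d\le t$. The solutions just constructed fit together into a positive solution $f$ on $(g,d)$. For large $j$, let $y_j$ be its integral over $[d-2^{-j},d-2^{-j-1}]$. On the next such interval, $I^\alpha f\ge c2^{j(1-\alpha)}y_j$ and $p\le C2^{-j\beta}$. Hence
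$$
y_{j+1}\ge c\,2^{j(\beta-\alpha)}y_j,
$$
and $\int_g^df=\infty$.

Now let $v\ne0$ be as in the last assertion; every nonzero element of $\mathcal N_t$ is of this kind. Its support starts at an entrance time $g$, and on that excursion $v$ is a nonzero multiple of $r^\alpha f$. Since its primitive is bounded, $\gamma$ has no zero in $(g,t]$. So $\nu_t=1$, the time $g$ is the last zero, and $v$ is a multiple of the positive solution. ∎

## 4. Conditional law of the noise given the state

Fix $t\in(0,T]$ and assume (H2.1)–(H2.2). The pair $(\gamma_s,\sigma_s)_{s\le t}$ is almost surely regular, so $\mathcal N_t$, $\nu_t$ and $\mu_t$ are functions of the path of $X$. The projection onto $\mathcal N_t$ is measurable, being the strong limit of $(1+kL^*L)^{-1}$ as $k\to\infty$, where $L=\gamma+\sigma\mathbf\Gamma$.

We first bound what can be hidden.

**Lemma 4.1.** *Let $W'$ be a conditionally independent copy of $W|_{[0,t]}$ given $\mathcal F^X_t$, and put $w=W-W'$. Almost surely $w$ is $C^1$ on $[0,t)$, and $\dot w|_{[0,t']}\in\mathcal N_{t'}$ for all $t'<t$. If $\gamma_t\ne0$, or if $\sigma$ has no zero, then $\dot w\in\mathcal N_t$.*

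*Proof.* Both $(X,W)$ and $(X,W')$ satisfy (2.5). Subtracting gives
$$
\gamma_sw_{s,r}+\sigma_sw^H_{s,r}=O\big(|r-s|^\beta|w_{s,r}|+|r-s|^{2\beta+\alpha}\big). \tag{4.1}
$$
Near time $0$, where $\gamma\ne0$, this shows that $w\in C^{\beta+\alpha}$. The right side is then $o(|r-s|)$, so $w=-\int(\sigma/\gamma)\,dw^H$ there. By (2.3),
$$
[w]_{\beta;[0,s]}\le Cs^\alpha[w]_{\beta;[0,s]},
$$
and hence $w$ vanishes near $0$.

The weights in (2.2) are now smooth on the support of $w$. So (4.1) gives (3.4) for $\Phi=\int r^{-\alpha}dw$, with $\eta=2\beta$. By Lemma 3.4, $w\in C^{2\beta-\alpha}[0,t']$ for every $t'<t$.

Since $3\beta-\alpha>1$, the right side of (4.1) is $o(|r-s|)$ on $[0,t']$. Hence $\gamma\,dw+\sigma\,dw^H=0$ in the Young sense, and Corollary 3.5(i) applies. The last assertion follows from unique extension if $\gamma_t\neq0$, and from Proposition 3.6 if $\sigma$ has no zero. ∎

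For the converse, we approximate $X$ by processes observed through finitely many linear measurements of $W$.

Let $t_k=kt2^{-n}$. Let $\chi_n$ be the continuous piecewise linear function equal to $0$ for $|y|\le1/n$ and to $y$ for $|y|\ge2/n$. Define
$$
X^n=x+\int_0^\cdot b^n\,ds+\int_0^\cdot\sigma^n\circ dW^H+\int_0^\cdot\gamma^n\,dW .
$$
Here $(b^n,\sigma^n,\gamma^n)$ is continuous, constant on $[0,t_1]$ and affine on each grid interval. Its value at $t_{k+1}$ is $(b,\sigma,\chi_n\circ\gamma)(t_k,X^n_{t_k})$.

**Lemma 4.2.** *Along a subsequence, almost surely, $X^n\to X$ uniformly and $(\gamma^n,\sigma^n)\to(\gamma_\cdot,\sigma_\cdot)$ in $C^\beta$. Moreover, for large $n$ the function $\gamma^n$ vanishes at every zero of $\gamma_\cdot$.*

*Proof.* Fix $\beta'\in(\beta,\frac12)$. The $C^{\beta'}$ norms of the Itô integrals are bounded in probability, since the integrands are bounded. Let $[\,\cdot\,]_{\beta',\delta}$ be the seminorm restricted to pairs of times at distance at most $\delta$. When the mesh is at most $\delta$, Young's estimate gives
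$$
[X^n]_{\beta',\delta}\le O_{\mathbb P}(1)+C[W^H]_{\beta+\alpha}\,\delta^{\beta+\alpha}\big(1+[X^n]_{\beta',\delta}\big).
$$
Choosing $\delta$ small in terms of $[W^H]_{\beta+\alpha}$ shows that $[X^n]_{\beta'}$ is bounded in probability. Consequently $(b^n,\sigma^n,\gamma^n)$ differs from $(b,\sigma,\chi_n\circ\gamma)(\cdot,X^n)$ by $O_{\mathbb P}(2^{-n(\beta'-\beta)})$ in $C^\beta$.

It follows that $\bar X^n_s=\Psi(s,-W^H_s,X^n_s)$ solves (2.4), with $\chi_n\circ\gamma$ in place of $\gamma$, up to a continuous adapted additive error $\mathcal E^n$. This error satisfies $n\|\mathcal E^n\|_\infty\to0$ in probability.

The functions $\chi_n$ are uniformly Lipschitz, and $|\chi_n(y)-y|\le n^{-1}\mathbf 1_{0<|y|<2/n}$. Let $\tau$ be the first time at which $|W^H|$ reaches $R$ or $n|\mathcal E^n|$ reaches $\varepsilon$. Gronwall's lemma gives
$$
n^2\,\mathbb E\sup_{s\le t\wedge\tau}|\bar X^n_s-\bar X_s|^2\le C_R\Big(\varepsilon^2+\mathbb E\int_0^t\mathbf 1_{0<|\gamma_s|<2/n}\,ds\Big).
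$$
The last integral tends to zero, so $n\|X^n-X\|_\infty\to0$ in probability. Convergence in $C^\beta$ follows by interpolation.

Finally, with probability tending to one, $|\gamma(t_k,X^n_{t_k})|<1/n$ at all grid points within two steps of a zero of $\gamma_\cdot$. Passing to a subsequence gives all the assertions. ∎

We work along this subsequence. Let $\mathcal G^n_k=\sigma(X^n_{t_j},\,j\le k)$ and $\mathcal G^n=\mathcal G^n_{2^n}$. Bounded continuous functionals of $X$ are dense in $L^2(\mathcal F_t^X)$. So every $\mathcal F^X_t$-measurable event, or square integrable variable, is a limit of $\mathcal G^n$-measurable ones.

Up to a $\mathcal G^n_k$-measurable term, the increment of $X^n$ over $J_k=[t_k,t_{k+1}]$ equals $W(\ell_k)$, where
$$
\ell_k=\gamma^n\mathbf 1_{J_k}+\mathbf\Gamma^*(\sigma^n\mathbf 1_{J_k}).
$$
This is a $\mathcal G^n_k$-measurable linear combination of four fixed functions. We condition on these functionals one at a time. By induction, given $\mathcal G^n_k$, the family $W(h)$ is Gaussian with
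$$
\mathbb E[W(h)\mid\mathcal G_k^n]=\langle m_k,h\rangle,\qquad \operatorname{Var}(W(h)\mid\mathcal G^n_k)=\|\Pi_kh\|^2. \tag{4.2}
$$
Here $m_k\in\operatorname{span}(\ell_0,\dots,\ell_{k-1})$, and $\Pi_k$ is the projection onto the orthogonal complement of this span. That complement contains $\mathcal N^n_{t_k}$, the null space for $(\gamma^n,\sigma^n)$, whose elements we extend by zero.

Take an orthonormal basis $(\phi_j)$ of $L^2(0,t)$, each element of which is supported in one grid interval. For $\mathcal G^n$-measurable $h$ put
$$
W[h]=\sum_j\langle h,\phi_j\rangle W(\phi_j).
$$
By (4.2) the series converges in probability. It is linear over $\mathcal G^n$-measurable scalars and has two further properties.

* **(a)** If $h\in\mathcal N^n_{t_k}$ is $\mathcal G^n_k$-measurable, then given $\mathcal G^n_k$ the variable $W[h]$ is centered Gaussian with variance $\|h\|^2$. Its conditional covariance with $W(h')$ is $\langle h,h'\rangle$.
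* **(b)** If $h\mathbf 1_{J_k}$ is $\mathcal G^n_k$-measurable for every $k$, then $W[h]$ is the Itô integral of $h$.

We can now prove the main result.

**Theorem 4.3.** *Assume (H2.1)–(H2.2), and suppose that $\sigma$ has no zero. Let*
$$
E_t=\{\gamma_t\sigma_t<0,\ \text{and }\gamma_s=0\text{ for some }s<t\}.
$$
*Outside $E_t$, the path $W|_{[0,t]}$ is a measurable function of $X|_{[0,t]}$. On $E_t$,*
$$
W_s=\mathbb E[W_s\mid\mathcal F^X_t]+\xi_t\int_0^s\mathbf e_r\,dr,\qquad s\le t,
$$
*where $\mathbf e$ is given by Proposition 3.6, and $\xi_t$ is $\mathcal F_t$-measurable and standard normal given $\mathcal F^X_t$.*

*Proof.* We have $E_t=\{\nu_t=1\}$. Lemma 4.1 and Proposition 3.6 give the first assertion. They also give the displayed formula on $E_t$, with some conditionally centered variable $\zeta$ in place of $\xi_t$. It remains to find the law of $\zeta$.

*Step 1: Gaussian variables for the approximation.* For a grid point $r$, let $\mathbf e^{n,r}$ be the nonnegative unit vector spanning $\mathcal N^n_r$, or zero if this space is trivial. Put $\mathbf e^n=\mathbf e^{n,t}$ and $\xi^n=W[\mathbf e^n]$.

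On $E_t$, Lemma 4.2 shows that $\mathbf e^n\ne0$ for large $n$. Corollary 3.5(iii) then gives $\mathbf e^n\to\mathbf e$ in $L^2$.

*Step 2: $\xi^n$ converges in probability on $E_t$.* Let $g$ be the last zero of $\gamma_\cdot$ before $t$. Fix a dyadic grid point $r$ and work on $E_t\cap\{g<r\}$. With $\lambda_n=\|\mathbf e^n\|_{L^2(0,r)}$, we have for large $n$
$$
\xi^n=\lambda_nW[\mathbf e^{n,r}]+\lambda_nW[v^n\mathbf 1_{[r,t]}]. \tag{4.3}
$$
Here $v^n=\mathbf e^n/\lambda_n$ is the forward extension of $\mathbf e^{n,r}$ by the Volterra equation.

Define this extension on the whole probability space, cutting it off at the first time after $r$ at which $|\gamma^n|\le\delta$. Then (b) applies, so $W[v^n\mathbf 1_{[r,t]}]$ is an Itô integral. On the part of our event where $\min_{[r,t]}|\gamma_\cdot|>\delta$, the integrands converge in $L^2(r,t)$ to the analogous adapted process for $(\gamma_\cdot,\sigma_\cdot)$. For adapted $h$ we have
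$$
\mathbb P\Big(\Big|\int h\,dW\Big|>\varepsilon,\ \int h^2\le\varepsilon'\Big)\le\varepsilon'/\varepsilon^2 .
$$
Since $\delta$ is arbitrary, the last term of (4.3) therefore converges in probability on $E_t\cap\{g<r\}$.

Now let $r_j$ be the first point of the grid of level $j$ strictly after $g$. It takes at most $2^j$ values. By (a),
$$
\mathbb P\big(E_t\cap\{|W[\mathbf e^{n,r_j}]|>j\}\big)\le2^{j+1}\exp(-j^2/2)\qquad(n\ge j).
$$
Also $\mathbf e$ is bounded near $g$, so $j\|\mathbf e\|_{L^2(0,r_j)}\to0$. Letting first $n\to\infty$ and then $j\to\infty$ in (4.3) shows that $\xi^n$ is Cauchy in probability on $E_t$. Call its limit $\xi_t$. It is $\mathcal F_t$-measurable.

*Step 3: $\zeta=\xi_t$.* By (a), given $\mathcal G^n$ and on $\{\mathbf e^n\ne0\}$, the variable $\xi^n$ is standard normal and independent of $W-\xi^n\int_0^\cdot\mathbf e^n$. We pass to the limit in joint characteristic functions, approximating events of $\mathcal F^X_t$ by events of $\mathcal G^n$. It follows that, given $\mathcal F^X_t$ and on $E_t$, the variable $\xi_t$ is standard normal and independent of $\zeta-\xi_t$.

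Fix the path of $X$. Since $\xi_t$ is a function of $W$, it equals $\Xi(\zeta)$ for some Borel function $\Xi$. By independence, for almost every value $y$ of $\zeta-\xi_t$ we have $\Xi(z)=z-y$ for Lebesgue-almost every $z$. This can hold for only one $y$. Both $\zeta$ and $\xi_t$ are conditionally centered, so $y=0$. ∎

For general $\sigma$, define the *hidden dimension* $\mathfrak d_t$. It is the dimension of the smallest closed affine subspace of $C[0,t]$ that carries the conditional law of $W|_{[0,t]}$ given $\mathcal F^X_t$.

**Theorem 4.4.** *Assume (H2.1)–(H2.2). Almost surely on $\{\gamma_t\ne0\}$,*
$$
\nu_t\le\mathfrak d_t\le\mu_t\qquad\text{and}\qquad\mathfrak d_t<\infty .
$$

*Proof.* Work on $\{\gamma_t\ne0\}$. Lemma 4.1 gives $\mathfrak d_t\le\dim\mathcal N_t$. This dimension is finite by Corollary 3.5(iii), and at most $\mu_t$ by Proposition 3.3. For step functions $h$ we can therefore write
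$$
\operatorname{Var}(W(h)\mid\mathcal F^X_t)=\langle\Sigma h,h\rangle,
$$
where $\Sigma\ge0$ has rank $\mathfrak d_t$ and range in $\mathcal N_t$.

Let $P^n$ be the projection onto $\mathcal N^n_t$. For every event $A_n\in\mathcal G^n$ and every $\mathcal G^n$-measurable $\zeta_n$, formula (4.2) gives
$$
\mathbb E\big[\mathbf 1_{A_n}(W(h)-\zeta_n)^2\big]\ge\mathbb E\big[\mathbf 1_{A_n}\|P^nh\|^2\big].
$$
Let $A_n$ approximate an $\mathcal F^X_t$-measurable event $A\subset\{\gamma_t\ne0\}$, and let $\zeta_n\to\mathbb E[W(h)\mid\mathcal F^X_t]$ in $L^2$. We obtain
$$
\mathbb E[\mathbf 1_A\langle\Sigma h,h\rangle]\ge\limsup_n\mathbb E\big[\mathbf 1_A\|P^nh\|^2\big].
$$
If $\|\Sigma\|$ is bounded on $A$, this inequality extends to bounded $\mathcal F^X_t$-measurable $L^2$-valued $h$, by approximation with finitely valued ones.

Apply it to a measurable orthonormal basis of $\mathcal N_t\cap\ker\Sigma$, and let $Q$ be the projection onto this space. Then $\|QP^n\|\to0$ in probability, and hence almost surely along a further subsequence.

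Let $\nu^n_t$ be the winding number of $(\gamma^n,\sigma^n)$. By Lemma 4.2, $\nu^n_t\ge\nu_t$ for large $n$; the statement about zeros covers the case $\min\theta\in\pi\mathbb Z$. By Proposition 3.3, $\mathcal N^n_t$ then contains $\nu_t$ orthonormal vectors. By Corollary 3.5(iii), a subsequence converges to $\nu_t$ orthonormal vectors of $\mathcal N_t$. These are annihilated by $Q$, so they lie in the range of $\Sigma$. Hence $\mathfrak d_t\geq\nu_t$. ∎

**Example 4.5.** Let $dX=\tanh(X)\,dW+dW^H$ with $X_0=1$. The state determines the noise up to time $t$ exactly when $X_t\ge0$. Since $H>\frac12$, the variable $t^{-H}X_t$ converges in law to a standard normal variable as $t\to\infty$. So the probability that a variable is hidden at time $t$ tends to $\frac12$.

**Example 4.6.** Let
$$
X^\pm_t=\int_0^t\cos s\,dW_s\pm\int_0^t\sin s\circ dW^H_s,
$$
and suppose that $\cos t\ne0$. For $X^+$ we have $\mathfrak d_t=\nu_t=\mu_t=\lfloor t/\pi+\frac12\rfloor$. For $X^-$ there is no entrance time, and nothing is hidden.

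## 5. Linear quadratic optimal control

Consider (1.3) with $X_0=x\ne0$ and the cost
$$
J(u)=\mathbb E\Big[\int_0^T(SX_s^2+Ru_s^2)\,ds+GX_T^2\Big].
$$
We assume the following.

**(H5.1)** $A,B,F,S,R,G$ are constants with $BF\ne0$, $S\ge0$ and $R,G>0$. The function $C$ is deterministic and smooth, and $C_0\ne0$.

Put
$$
Y_s=\int_0^sC\,dW+FW^H_s,\qquad\mathcal Y_s=\exp\Big(\int_0^s\big(A-\tfrac12C_r^2\big)dr+Y_s\Big).
$$
The state is $X=\mathcal Yy$, where $\dot y=Bu/\mathcal Y$ and $y_0=x$. We admit all progressively measurable controls of finite cost. With $\varrho=R/B^2$ we have $J(u)=\mathbb E\,q_0(y)$, where
$$
q_s(y)=\int_s^T\mathcal Y_r^2(Sy_r^2+\varrho\dot y_r^2)\,dr+G\mathcal Y_T^2y_T^2 .
$$
This is a projection problem in a Hilbert space, so it has a unique minimizer $y^*$. Let $K_sx^2$ be the value function, as in [5]; that is,
$$
\mathcal Y_s^2K_s=\operatorname*{ess\,inf}_{y_s=1}\ \mathbb E[q_s(y)\mid\mathcal F_s].
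$$
Comparison with $y\equiv1$ shows that $K_s$ has moments of all orders, bounded in $s$.

The feedback formula of [5] becomes
$$
u^*=-R^{-1}BKX^*,\qquad\text{equivalently}\qquad\varrho\,\dot y^*=-Ky^*. \tag{5.1}
$$
We check it for our class of controls, writing $q_s(\cdot,\cdot)$ for the bilinear form. Varying $y^*$ by primitives of bounded adapted processes gives, for almost every $s$,
$$
-\varrho\mathcal Y_s^2\dot y^*_s=\mathbb E[q_s(y^*,1)\mid\mathcal F_s].
$$
Varying it by $\mathcal F_s$-measurable multiples of $(y^*-y_s^*)\mathbf 1_{[s,T]}$, and using optimality on $[s,T]$, gives
$$
y_s^*\,\mathbb E[q_s(y^*,1)\mid\mathcal F_s]=\mathbb E[q_s(y^*)\mid\mathcal F_s]=\mathcal Y_s^2K_s(y^*_s)^2 .
$$
Thus $\varrho y^*\dot y^*=-K(y^*)^2$. It follows that $y^*$ never vanishes and that (5.1) holds.

Call $u$ a *state feedback* if $u_s=\phi(s,X_{\cdot\wedge s})$ for a Borel map $\phi$ whose closed loop has pathwise uniqueness. This means that for every positive continuous path $\mathcal Y$, the resulting equation for $y$ has at most one solution on each interval $[0,s]$. Lipschitz laws with arbitrary memory are included. So are linear laws whose gain is updated at finitely many times from the observed past.

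**Theorem 5.1.** *Assume (H5.1). Then*
$$
\inf\{J(u):u\text{ is a state feedback}\}>J(u^*)
$$
*if and only if there are $0\le r<s\le T$ with $C_r=0$ and $C_sF<0$.*

*Proof.* The process $Y$ solves (1.1) with $b=0$, $\gamma=C$ and $\sigma=F$. The stated condition says that the deterministic, relatively open set $\{s:\nu_s=1\}$ is not empty.

Suppose first that this set is empty. By Theorem 4.3, $\mathcal F^Y_s=\mathcal F_s$ for all $s$. Approximate $K/\varrho$ in $L^4(ds\otimes d\mathbb P)$ by bounded nonnegative adapted step processes $k$. The controls $u=-kX/B$ give $y=x\exp(-\int_0^\cdot k)$, and their costs converge to $J(u^*)$.

On each step, $k$ is a Borel function of the earlier path of $Y$. By induction over the steps, that path is a Borel function of the earlier path of $X$. So these controls are state feedbacks, and there is no gap.

Suppose now that $\nu_s=1$ and $s<T$. We claim that $K_s$ is not $\mathcal F^Y_s$-measurable. For $r\ge s$ put
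$$
\pi_r=\int_0^s\big(Z_H(r,u)-Z_H(s,u)\big)dW_u .
$$
Then $\mathcal Y_r/\mathcal Y_s=\exp(F\pi_r)\tilde{\mathcal Y}_r$, where $\tilde{\mathcal Y}$ depends only on the increments of $W$ after $s$. Hence $K_s=\mathbf K(F\pi)$. Here, for a deterministic continuous path $p$, the number $\mathbf K(p)$ is the minimal expected cost on $[s,T]$ from $y_s=1$, with $\exp(p)\tilde{\mathcal Y}$ in place of $\mathcal Y$.

If $p<p'$ on $(s,T]$, then $\mathbf K(p)<\mathbf K(p')$. To see this, insert the minimizer for $p'$, whose cost is positive, into the problem for $p$.

Let $\mathbf e\ge0$ span $\mathcal N_s$, and shift $W$ by $\int_0^{\cdot\wedge s}\mathbf e$. This leaves $Y|_{[0,s]}$ unchanged. It strictly increases $\pi_r$ for every $r>s$, so it changes $K_s$ almost surely. By the Cameron–Martin theorem the shift preserves null sets, which proves the claim.

By (5.1) and the claim, $y^*$ is not adapted to $(\mathcal F^Y_s)$. The processes of finite cost that are so adapted form a closed affine subspace. Its distance from $y^*$ is therefore positive, and the square of this distance bounds the excess cost from below.

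Finally, every state feedback produces a process in this subspace. Indeed, two conditionally independent copies of $y|_{[0,s]}$ given $\mathcal F^Y_s$ solve the same closed loop equation, so they coincide. ∎

**Remark 5.2.** The same shift applies when $B=0$. Then $u^*=0$, and the optimal state $x\mathcal Y$ generates $(\mathcal F^Y_s)$. So at times $s<T$ with $\nu_s=1$, neither $W|_{[0,s]}$ nor the Riccati solution $K_s$ is a function of the past of the optimal state.

## 6. Conclusion and discussion

Under (H2.1)–(H2.2), a scalar state driven by one Brownian motion and its own fractional Brownian motion need not determine that Brownian motion. When $\sigma$ has no zero, the loss is described completely by (1.2). In the LQ problem of Section 5, this loss is the only obstruction to approaching the optimal cost by state feedback.

Some cases remain open. When $\sigma$ changes sign, Theorem 4.4 gives only bounds, and we do not know under which conditions $\mathfrak d_t=\nu_t$. We have not treated vector-valued states, an initial point at which $\gamma$ vanishes, or LQ problems with control in the Brownian coefficient.

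We close with an example in which the hidden variable is explicit. Let
$$
X_t=\int_0^t(1-s)\,dW_s+W^H_t,
$$
and let $p$ be the one-sided stable density of index $\frac32-H$ with Laplace transform
$$
\tilde p(z)=\exp\Big(-\frac{c_H}{1-\alpha}\,z^{1-\alpha}\Big).
$$
Then $-\tilde p'=c_Hz^{-\alpha}\tilde p$, which means that $y\,p(y)=c_HI^\alpha p(y)$. Hence $v_s=s^\alpha p(s-1)$ satisfies $(1-s)v+\mathbf\Gamma v=0$. For every $t>1$, the Gaussian variable
$$
\int_1^ts^{H-1/2}\,p(s-1)\,dW_s
$$
is therefore independent of $X|_{[0,t]}$. By Theorem 4.3, this variable and $X|_{[0,t]}$ together generate $\mathcal F_t$.
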